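# Generalized Nash Equilibrium Seeking by Inexact ADMM: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Salehisadaghiani and Pavel on an inexact-ADMM algorithm for networked games with private linear equality constraints. We keep their hypotheses: a connected graph, convex costs on compact intervals, a cocoercive extended pseudo-gradient, feasibility and structural conditions on the constraints, and a local bound on the penalty factors. We show that these hypotheses decouple the players. In edge variables the algorithm is then an averaged map for a diagonal norm, and convergence follows from the parallelogram law and one completed square. The original statement also says that the limit is a generalized Nash equilibrium (GNE). A two-player example shows that this is false in general. We prove it when the constraints are shared, and when the nonzero constraint columns multiplying the players' own actions are linearly independent. Every game satisfying the hypotheses can be put in the latter form by padding its constraints with zero rows.

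## I. Introduction

In a generalized Nash game, both the cost and the feasible set of a player may depend on what the others do. When the players communicate only over a graph, each must estimate the actions that it cannot observe. The *alternating direction method of multipliers* (ADMM) is a natural way to bring these estimates into agreement.

Salehisadaghiani and Pavel [1] proposed such an algorithm for games in which every player has a private linear constraint. Their Theorem 1 states that all estimates converge to a generalized Nash equilibrium (GNE). Its proof takes some twenty-five displayed formulas, and uses four weight matrices and a spectral bound for the normalized Laplacian. We give a shorter proof of convergence and determine what the limit is.

***Related Works.*** The algorithm and analysis of [1] build on the inexact consensus ADMM of Chang, Hong and Wang [2]. Lyapunov arguments with graph-dependent weights were later used for strongly monotone games, without coupling constraints in [3] and with a coordinator in [4]. Shared constraints are treated by preconditioned operator splitting in [5], [6]. The algorithms and hypotheses of [3]–[6] differ from those of [1], and we know of no other proof of its theorem.

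The closest work in method is the edge-variable form of distributed ADMM due to Bastianello, Carli, Schenato and Todescato [7]; see [8, eq. (19)], and [9] for a parallel construction. It goes back to the interpretation of ADMM as Douglas–Rachford splitting [10]. Our edge update is theirs, applied here to a linearized primal-dual step. The final limit argument is the classical one for averaged maps [11], and we write it out. The observation that a monotone extended pseudo-gradient decouples the players' gradients is also not ours; we recall it from Bianchi and Grammatico [12].

***Contributions.*** Under the assumptions and the penalty bound of [1], we prove that all estimates and multipliers converge, and that the limit solves the system used in [1] to describe equilibria. There are two simplifications. First, the assumptions imply that each player's gradient and constraint involve only its own action. Second, in edge variables the whole analysis reduces to one inequality per player and one identity per edge. No graph matrix, eigenvalue bound or limit of subgradients is needed.

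The theorem of [1] cannot be proved exactly as printed, because its limit need not be a GNE. The algorithm enforces only the *sum* of the private constraints. We give a counterexample and a linear independence condition that restores the conclusion. We also show that any game satisfying the assumptions can be written so that this condition holds.

Section II lists the assumptions. Section III recalls the algorithm and rewrites it on the edges. Section IV contains the theorem and its proof, Section V the counterexamples, and Section VI the conclusions.

## II. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ has:

- an action $x_i$ in a nonempty set $\Omega_i\subset\mathbb R$, with $\Omega=\prod_i\Omega_i$ and $\Omega_{-i}=\prod_{j\ne i}\Omega_j$;
- a cost $J_i(x_i,x_{-i})$;
- data $A^i\in\mathbb R^{m\times N}$, with columns $A^i_j$, and $b^i\in\mathbb R^m$;
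- a feasible set $\mathcal X_i(x_{-i})=\{x_i\in\Omega_i: A^ix=b^i\}$.

The game consists of the problems
$$\min_{x_i\in\mathcal X_i(x_{-i})}J_i(x_i,x_{-i}),\qquad i\in V.\tag{1}$$

**Definition 1.** A point $x^*\in\Omega$ is a *GNE* if, for every $i$, the action $x_i^*$ belongs to $\mathcal X_i(x^*_{-i})$ and minimizes $J_i(\cdot,x^*_{-i})$ on that set.

The players communicate over an undirected graph $G_C(V,E)$. The set $E$ contains both orientations of each link, and $N_i$ is the set of neighbors of $i$. Player $i$ keeps an estimate $x^i\in\mathbb R^N$ of all actions, whose entry $x^i_i$ is its own action. The four assumptions of [1] are as follows.

**Assumption 1.** For each $i$, some positive semidefinite matrix $B^i$ satisfies $B^iA^i_i=A^i_i$ and $B^iA^i_j=0$ for all $j\neq i$.

**Assumption 2.** The graph $G_C$ is connected.

**Assumption 3.** Each $\Omega_i$ is compact and convex, and $\mathcal X_i(x_{-i})\neq\emptyset$ for all $x_{-i}\in\Omega_{-i}$. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$.

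**Assumption 4.** For $\underline x=(x^1,\dots,x^N)$, put $F(\underline x)=[\nabla_iJ_i(x^i)]_{i\in V}$ and $x=[x^i_i]_{i\in V}$. There is $\sigma_F>0$ such that, for all $\underline x,\underline y\in\Omega^N$,
$$(F(\underline x)-F(\underline y))^T(x-y)\ge\sigma_F\|F(\underline x)-F(\underline y)\|^2.\tag{2}$$

We write $e_i$ for the $i$th unit vector of $\mathbb R^N$, $T_{\Omega_i}$ for the projection onto $\Omega_i$, and $\partial\mathcal I_{\Omega_i}(t)$ for the normal cone of $\Omega_i$ at $t$, which is empty for $t\notin\Omega_i$. Thus $t=T_{\Omega_i}[u]$ if and only if $u-t\in\partial\mathcal I_{\Omega_i}(t)$.

## III. Distributed Inexact-ADMM Algorithm

Fix $c>0$ and penalty factors $\beta_i>0$, and set
$$a_i=A^i_i,\quad \kappa_i=2c|N_i|,\quad \delta_i=\beta_i-\frac{\|a_i\|^2}{\kappa_i},\quad \alpha_i=\beta_i+\kappa_i,\quad\gamma_i=\delta_i+\frac{\kappa_i}2 .$$
In a formula for player $i$, the symbol $\sum_j$ means $\sum_{j\in N_i}$.

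**Algorithm 1** ([1]). Start from $x^i(0)\in\Omega$, $\lambda^i(0)\in\mathbb R^m$, $U^i(0)=0$ and $W^i(0)=0$. With unmarked variables taken at time $k$, and those marked $+$ at time $k+1$, player $i$ computes
$$
\begin{aligned}
U^{i+}&=U^i+c\textstyle\sum_j(x^i-x^j),\\
W^{i+}&=W^i+c\textstyle\sum_j(\lambda^i-\lambda^j),\\
r^i&=A^i_{-i}x^i_{-i}-b^i-W^{i+}+c\textstyle\sum_j(\lambda^i+\lambda^j),\\
x_i^{i+}&=T_{\Omega_i}\Big[\alpha_i^{-1}\Big(\gamma_ix^i_i-\nabla_iJ_i(x^i)-U_i^{i+}+c\textstyle\sum_jx^j_i-a_i^Tr^i/\kappa_i\Big)\Big],\\
\lambda^{i+}&=(a_ix_i^{i+}+r^i)/\kappa_i,\\
x_{-i}^{i+}&=\big(2c\textstyle\sum_jx^j_{-i}-U^i_{-i}\big)/\kappa_i .
\end{aligned}\tag{3}
$$

The last update is not projected, so an estimate may leave $\Omega$. The proof in [1] evaluates the gradients at the estimates and applies (2) there. We follow this convention and allow $x^i(k)$ as an $i$th block in (2). If the costs are given only on $\Omega$, one may instead evaluate the gradient at the projection of $x^i(k)$ onto $\Omega$. Everything below then holds with (2) assumed only on $\Omega^N$.

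We first extract what the assumptions say about a single player.

**Lemma 1.** *Under Assumptions 1, 3 and 4, there are functions $f_i:\Omega_i\to\mathbb R$ and vectors $q_i\in\{a_it:t\in\Omega_i\}$ such that*
$$\nabla_iJ_i(y)=f_i(y_i),\qquad A^iy-b^i=a_iy_i-q_i\tag{4}$$
*whenever $y\in\Omega$ or $y=x^i(k)$. For all $t,t'\in\Omega_i$,*
$$(f_i(t)-f_i(t'))(t-t')\ge\sigma_F(f_i(t)-f_i(t'))^2.\tag{5}$$
*In particular, $f_i$ is continuous.*

*Proof.* Apply (2) to two vectors that differ only in their $i$th blocks $y$ and $y'$. With $g=\nabla_iJ_i(y)-\nabla_iJ_i(y')$, it reads $g\,(y_i-y_i')\ge\sigma_Fg^2$. Hence $g=0$ when $y_i=y'_i$. This defines $f_i$ and proves (5).

For any $y_{-i}\in\Omega_{-i}$, Assumption 3 gives $t\in\Omega_i$ with $a_it+A^i_{-i}y_{-i}=b^i$. Multiplying by $B^i$ gives $a_it=q_i:=B^ib^i$. Therefore $A^i_{-i}y_{-i}-b^i=-q_i$ on $\Omega$, and hence on its affine hull. The estimates stay in that hull: if $\Omega_l=\{\omega\}$ is a single point, induction in (3) gives $x^i_l(k)=\omega$ and $U^i_l(k)=0$ for all $i$ and $k$. $\blacksquare$

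We now move the algorithm to the edges. A *state* is a pair $s=(x,\eta)$, where $x\in\Omega$ and $\eta^{ij}\in\mathbb R^N\times\mathbb R^m$ for each $(i,j)\in E$. Put $(h^i,p^i)=2c\sum_j\eta^{ij}$. The *response* of player $i$ to $s$ is the vector $z^i=(y^i,\mu^i)$ given by
$$
\begin{aligned}
y^i_i&=T_{\Omega_i}\Big[\alpha_i^{-1}\Big(\delta_ix_i-f_i(x_i)+h^i_i-a_i^T(p^i-q_i)/\kappa_i\Big)\Big],\\
\mu^i&=(a_iy^i_i+p^i-q_i)/\kappa_i,\qquad y^i_{-i}=h^i_{-i}/\kappa_i .
\end{aligned}\tag{6}
$$
It depends continuously on $s$. By the characterization of the projection and the identity $\alpha_i=\delta_i+\kappa_i+\|a_i\|^2/\kappa_i$, (6) holds if and only if
$$2c\sum_j(\eta^{ij}-z^i)=\Big(\big[f_i(x_i)+\delta_i(y^i_i-x_i)+a_i^T\mu^i+n_i\big]e_i,\;\; q_i-a_iy^i_i\Big)\tag{7}$$
for some $n_i\in\partial\mathcal I_{\Omega_i}(y^i_i)$. Define the next state $\Phi(s)=s^+$ by
$$x_i^+=y^i_i,\qquad \eta^{ij+}=\tfrac12\big[\eta^{ij}+(2z^j-\eta^{ji})\big].\tag{8}$$

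**Lemma 2.** *Under the assumptions of Lemma 1, put $z^i(k)=(x^i(k),\lambda^i(k))$ and*
$$\eta^{ij}(k)=z^j(k)+\tfrac12\sum_{t=0}^{k-1}\big(z^j(t)-z^i(t)\big),\qquad s(k)=\big([x^i_i(k)]_{i\in V},\,\eta(k)\big).\tag{9}$$
*Then the response of player $i$ to $s(k)$ is $z^i(k+1)$, and $s(k+1)=\Phi(s(k))$.*

*Proof.* The first two lines of (3) give, at time $k$,
$$(h^i,p^i)=2c\sum_jz^j(k)-(U^i,W^i)=c\sum_j\big(z^i(k)+z^j(k)\big)-(U^{i+},W^{i+}).\tag{10}$$
By (4) we get $r^i=p^i-q_i$, and the last three lines of (3) become (6). By (9), $\eta^{ij}(k)-\eta^{ji}(k)=\sum_{t=0}^{k}(z^j(t)-z^i(t))$. Thus $\eta^{ij}(k+1)=z^j(k+1)+\frac12(\eta^{ij}(k)-\eta^{ji}(k))$, which is (8). $\blacksquare$

## IV. Convergence Proof

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that*
$$2\beta_i-\frac{\|A^i_i\|^2}{c|N_i|}>\frac1{\sigma_F}\qquad\text{for all } i\in V.\tag{11}$$

*(a) For every initialization of Algorithm 1, there are $x^*\in\Omega$ and $\lambda^*\in\mathbb R^m$ such that $x^i(k)\to x^*$ and $\lambda^i(k)\to\lambda^*$ for all $i$. They satisfy*
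$$0\in\nabla_iJ_i(x^*)+{A^i_i}^T\lambda^*+\partial\mathcal I_{\Omega_i}(x_i^*)\quad(i\in V),\qquad\sum_{i\in V}(A^ix^*-b^i)=0.\tag{12}$$
*Moreover, $U^i(k)\to0$ and $W^i(k)\to A^ix^*-b^i$.*

*(b) The limit $x^*$ is a GNE if and only if $A^ix^*=b^i$ for all $i$. This holds if all players have the same data $(A^i,b^i)$. It also holds if the nonzero members of the list $A^1_1,\dots,A^N_N$ are linearly independent.*

*(c) Let player $i$ place $(A^i,b^i)$ in the $i$th of $N$ blocks of $m$ rows, with zeros in the other blocks. The game is unchanged, and Algorithm 1 run on these data, with the same $c$ and $\beta_i$, converges to a GNE.*

Condition (11) is the bound [1, eq. (28)] with its denominator positive, as the proof in [1] requires. The limits in (a) satisfy the equilibrium equations [1, eq. (9)].

*Proof.* **Step 1: the basic inequality.** Condition (11) says that $\delta_i>1/(2\sigma_F)$. Set
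$$\|s\|_\delta^2=\sum_{i\in V}\delta_ix_i^2+2c\|\eta\|^2,\qquad \theta=\min_{i\in V}\Big(1-\frac1{2\sigma_F\delta_i}\Big)\in(0,1).$$
Take any two states, and let a tilde denote the difference of corresponding quantities. For example, $\tilde f_i$ is the difference of the two values of $f_i(x_i)$. We claim that
$$\|\tilde s^+\|_\delta^2+\theta\,\|\tilde s^+-\tilde s\|_\delta^2\le\|\tilde s\|_\delta^2.\tag{13}$$

Put $d_i=\tilde x_i^+-\tilde x_i$. By (5),
$$\tilde f_i\tilde x_i^+\ge\sigma_F\tilde f_i^{\,2}+\tilde f_id_i\ge-\frac{d_i^2}{4\sigma_F}.$$
Subtract the two instances of (7) and take the inner product with $2\tilde z^i$. The two terms containing $a_i$ cancel, and $\tilde n_i\tilde x_i^+\ge0$ by the definition of the normal cone. Hence
$$
\begin{aligned}
4c\sum_j\langle\tilde\eta^{ij}-\tilde z^i,\tilde z^i\rangle&\ge2(\tilde f_i+\delta_id_i)\,\tilde x_i^+\\
&\ge\delta_i(\tilde x_i^+)^2-\delta_i\tilde x_i^2+\Big(\delta_i-\frac1{2\sigma_F}\Big)d_i^2 .
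\end{aligned}\tag{14}
$$

By (8), $\tilde\eta^{ij+}$ is the midpoint of $\tilde\eta^{ij}$ and $2\tilde z^j-\tilde\eta^{ji}$. Apply the parallelogram law and sum over $E$, which is symmetric:
$$
\begin{aligned}
\|\tilde\eta^+\|^2+\|\tilde\eta^+-\tilde\eta\|^2&=\tfrac12\|\tilde\eta\|^2+\tfrac12\sum_{(i,j)\in E}\|2\tilde z^i-\tilde\eta^{ij}\|^2\\
&=\|\tilde\eta\|^2-2\sum_{(i,j)\in E}\langle\tilde\eta^{ij}-\tilde z^i,\tilde z^i\rangle .
\end{aligned}\tag{15}
$$
Multiplying (15) by $2c$ and inserting (14) for each $i$ proves (13).

**Step 2: fixed points.** By (8), a state is fixed exactly when $y^i_i=x_i$ for all $i$ and $\eta^{ij}+\eta^{ji}=2z^j$ on $E$. Since $G_C$ is connected, this means that all responses equal one vector $z=(x,\lambda)$, and that $\phi^{ij}=\eta^{ij}-z$ satisfies $\phi^{ij}=-\phi^{ji}$. The left sides of (7) then sum to zero over $i$. So every square bracket in (7) vanishes and $\sum_i(q_i-a_ix_i)=0$. By (4), the pair $(x,\lambda)$ solves (12).

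We next construct a fixed point. The polytope $P=\{y\in\Omega:\sum_i(a_iy_i-q_i)=0\}$ is nonempty by Lemma 1. Let $g_i$ be a primitive of $f_i$, and let $x$ minimize $\sum_ig_i(y_i)$ over $P$. Then $x$ also minimizes the linear function $\sum_if_i(x_i)y_i$ over $P$. By linear programming duality, there is $\lambda$ such that $x$ minimizes $\sum_i(f_i(x_i)+a_i^T\lambda)y_i$ over the box $\Omega$. In other words,
$$n_i:=-f_i(x_i)-a_i^T\lambda\in\partial\mathcal I_{\Omega_i}(x_i).$$
With these $n_i$ and with $z^i=z:=(x,\lambda)$, the right side of (7) is $v^i=(0,q_i-a_ix_i)$, and $\sum_iv^i=0$. Send the amount $v^i/(2c)$ along a path from each $i$ to player 1. The resulting net flow $\phi^{ij}=-\phi^{ji}$ satisfies $2c\sum_j\phi^{ij}=v^i$ for all $i$. So (7) holds with $\eta^{ij}=z+\phi^{ij}$. Every response to $(x,\eta)$ is therefore $z$, and this state is fixed.

**Step 3: convergence.** For any fixed point $\bar s$, Lemma 2 and (13) give
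$$\|s(k+1)-\bar s\|_\delta^2+\theta\,\|s(k+1)-s(k)\|_\delta^2\le\|s(k)-\bar s\|_\delta^2 .$$
Thus $s(k)$ is bounded and $\Phi(s(k))-s(k)\to0$. Let $s^*$ be a cluster point. It is fixed, because $\Phi$ is continuous. Taking $\bar s=s^*$ shows that $\|s(k)-s^*\|_\delta$ is nonincreasing, so $s(k)\to s^*$.

By continuity of the responses and Step 2, all $z^i(k)$ converge to one solution $(x^*,\lambda^*)$ of (12). By (10), $(U^i(k),W^i(k))=2c\sum_j(z^j(k)-\eta^{ij}(k))$. By (7) and (4), this tends to $(0,A^ix^*-b^i)$. This proves (a).

**Step 4: equilibrium.** A GNE is feasible by definition. Conversely, suppose that $A^ix^*=b^i$ for all $i$, and let $t\in\mathcal X_i(x^*_{-i})$. Then $a_i(t-x_i^*)=0$, so (12) gives $\nabla_iJ_i(x^*)(t-x^*_i)\ge0$. By convexity, $J_i(t,x^*_{-i})\ge J_i(x^*)$, and $x^*$ is a GNE.

The residuals $A^ix^*-b^i$ sum to zero by (12). If the data are shared, the residuals are equal, so they vanish. In all cases the $i$th residual is a multiple of $a_i$ by Lemma 1. So they also vanish when the nonzero $a_i$ are linearly independent. This proves (b).

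Padding with zero rows preserves the feasible sets and the norms $\|A^i_i\|$. Assumption 1 holds for the padded data with the matrix $\operatorname{diag}(B^i,\dots,B^i)$. The padded columns $A^i_i$ are mutually orthogonal, so (c) follows from (a) and (b). $\blacksquare$

## V. Counterexamples

The first example shows that Theorem 1 of [1] is false as printed. It can be checked directly from (3).

Take two players joined by an edge, with $m=1$, $\Omega_i=[0,2]$, $J_i=x_i^2/2$, and
$$A^1=[1\;\;0],\quad b^1=0,\qquad A^2=[0\;\;1],\quad b^2=2 .$$
Assumptions 1–4 hold with $B^i=1$ and $\sigma_F=1$. The only GNE is $(0,2)$. Choose $c=1/2$ and $\beta_i=2$. Then $\kappa_i=\delta_i=1$, $\alpha_i=3$ and $\gamma_i=3/2$, and (11) reads $2>1$.

Start from $x^1(0)=x^2(0)=(1,1)$, $\lambda^1(0)=0$ and $\lambda^2(0)=-2$. Every iteration of (3) has $r^1=r^2=-2$, and for all $k\ge1$,
$$x^i(k)=(1,1),\quad\lambda^i(k)=-1,\quad U^i(k)=0,\quad W^1(k)=1,\quad W^2(k)=-1 .$$
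The limit $(1,1)$ violates both private constraints. It also violates the equilibrium inequality of [1, Definition 1], since $0\in\mathcal X_1(1)$ and $J_1(0,1)<J_1(1,1)$. The failure does not depend on the initialization: (12) forces $x_1^*=x_2^*=T_{[0,2]}[-\lambda^*]$ and $x_1^*+x_2^*=2$.

The gap lies in [1, eq. (9)]. That system requires $A^ix^*-b^i=W^{i*}$, and it forces only the sum of the $W^{i*}$ to vanish.

The second example shows that no weaker condition on the columns $a_i=A^i_i$ alone can replace linear independence in Theorem 1(b). Suppose that the nonzero $a_i$ are dependent. Choose $t\in[-1,1]^N$ with $\sum_ia_it_i=0$ and $a_lt_l\neq0$ for some $l$. On any connected graph, take
$$\Omega_i=[-1,1],\qquad A^i=a_ie_i^T,\qquad b^i=0,\qquad J_i=(x_i-t_i)^2/2 .$$
The assumptions hold with $B^i=I_m$ and $\sigma_F=1$. System (12) says that $x^*$ is the projection of $t$ onto $\{y\in\Omega:\sum_ia_iy_i=0\}$, so $x^*=t$. Under (11) the algorithm therefore converges to a point that violates the constraint of player $l$.

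## VI. Conclusions

Under Assumptions 1–4 and the bound (11), the inexact-ADMM algorithm of [1] is an averaged iteration in a diagonal norm, and its convergence follows from (14) and (15). The limit satisfies the sum of the private constraints, but it need not be a GNE. It is a GNE when the constraints are shared or the nonzero columns $A^i_i$ are linearly independent, and the latter can always be arranged by zero padding. Lemma 1 also shows how restrictive the assumptions are. Games in which the players truly interact require different hypotheses, such as those of [3], [4], [6].
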